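# A PROXIMAL BFGS ALGORITHM WITH ARMIJO-GOLDSTEIN STEPLENGTHS AND $\tilde O(\varepsilon^{-3/2})$ COMPLEXITY FOR NONCONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coope and Price modified the BFGS update so that it stays positive definite under Armijo-Goldstein line searches on nonconvex functions, but the convergence theory of Deng and Li for this update requires uniform convexity. We add a proximal term and a negative curvature test to the algorithm. The resulting method evaluates one gradient per iteration and uses function values only on the search line.

Let $f$ be bounded below on $R^n$, with a bounded Hessian that is $\Lambda$-Lipschitz in the trace norm, and let $\Delta$ be the initial gap in function values. Without convexity, and without any assumption on the updated matrices, we prove that a gradient of norm at most $\varepsilon$ is found within $\tilde O(n+\sqrt\Lambda\,\Delta\,\varepsilon^{-3/2})$ iterations when the proximal parameter is of order $\Lambda$. Other values of the parameter change only the coefficient of $\varepsilon^{-3/2}$. If the iterates tend to a point with positive definite Hessian, they converge superlinearly. A restarted variant, which uses the smoothness constants, needs $O(\varepsilon^{-7/4})$ iterations independently of $n$. The main tool is the determinant of a complex matrix, which replaces the trace in the analysis of Byrd and Nocedal.

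*Key words:* BFGS methods, Nonconvex minimization, Complexity, Superlinear convergence.

## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth but need not be convex. We write $g=\nabla f$, $G=\nabla^2f$ and $g_k=g(x_k)$. A BFGS method takes the steps $s_k=-\lambda_kB_k^{-1}g_k$ and updates its matrix by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{1.2}$$

Put

$$y_k=g(x_k+s_k)-g_k,\qquad d_k=-g_k^Ts_k,\qquad \delta_k=f(x_k)-f(x_k+s_k). \tag{1.3}$$

The classical choice is $z_k=y_k$. If gradients are expensive, it is attractive to determine $\lambda_k$ by the Armijo-Goldstein conditions

$$\alpha_1d_k\le\delta_k\le\alpha_2d_k,\qquad 0<\alpha_1<1/2<\alpha_2<1, \tag{1.4}$$

since no gradient is needed at a trial point. On a nonconvex function these conditions allow $s_k^Ty_k\le0$. Coope and Price [5] therefore proposed

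$$z_k=y_k+\phi_ks_k,\qquad \phi_k=\frac{t_k-s_k^Ty_k}{\|s_k\|^2},\qquad t_k=2(d_k-\delta_k), \tag{1.5}$$

for which $s_k^Tz_k=t_k>0$. Deng and Li [7] proved global and superlinear convergence of this method for uniformly convex functions with Lipschitz Hessian. For such functions $s_k^Ty_k$ is always positive, so their theorem does not reach the problems for which (1.5) was designed.

The obstacle is that the technique of Byrd and Nocedal [2] needs a good bound on $\|z_k\|^2/s_k^Tz_k$, and such a bound comes from convexity. The explicit complexity bounds for BFGS in [8, 11, 17] also assume convexity. Without it the classical method can fail [6, 14]. Li and Fukushima [12] restored global convergence by adding a positive multiple of $s_k$ to $y_k$.

Much more is known about other methods for finding $\|g(x)\|\le\varepsilon$ when the Hessian is bounded and $L$-Lipschitz. Let $\Delta=f(x_1)-\inf f$, and let $\tilde O$ hide logarithmic factors. The cubic Newton method needs $O(\sqrt L\Delta\varepsilon^{-3/2})$ iterations, each with a Hessian [15]. Accelerated gradient methods need $O(\varepsilon^{-7/4})$ gradients ([13], and [3] up to a logarithm). No deterministic first-order method has a dimension-free bound of order below $\varepsilon^{-12/7}$ [4].

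By recomputing a whole finite difference Hessian from time to time, one obtains $O(n^{1/2}\varepsilon^{-3/2})$ gradients [9], and even a leading term $\tilde O(n^{1/3}\sqrt L\Delta\varepsilon^{-3/2})$ [1]. For a quasi-Newton method with no hypothesis on the quality of its matrices, the best bound known to us is $O(n^{1/4}\varepsilon^{-13/8})$. It is due to Jiang, Mokhtari and Patitucci [10], whose matrices are generated by online learning.

In this paper we show that the update (1.2), (1.5), applied to a proximal function, attains the exponent $3/2$ of the cubic Newton method. Let $\Lambda\le nL$ be a Lipschitz constant of $G$ in the trace norm. For $f$ bounded below with bounded, Lipschitz Hessian, we prove three results.

* Algorithm (PCP) below, with its parameter $\sigma$ of order $\Lambda$, needs $\tilde O(n+\sqrt\Lambda\Delta\varepsilon^{-3/2})$ gradients. The exponent $3/2$ holds for every $\sigma>0$ and every positive definite $B_1$ (Theorem 2.1).
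* A restarted variant, which uses $\varepsilon$ and the smoothness constants, needs $O(\varepsilon^{-7/4})$ gradients in every dimension (Theorem 2.2).
* Algorithm (PCP) converges superlinearly whenever it converges to a point with positive definite Hessian (Theorem 2.3).

In its dependence on $n$ and $\varepsilon$, the smaller of our two bounds is at most that of [10], up to logarithms. The leading term of the first bound improves on [1] when $\Lambda\ll n^{2/3}L$, whereas [1] is better when $\Lambda$ is close to $nL$. For example, let $f$ be a quadratic plus an average of terms $\varphi_j(a_j^Tx)$ with $\|a_j\|\le1$ and $|\varphi_j'''|\le1$. Then one can take $\Lambda=1$, so the leading term contains no power of $n$.

Combining a proximal term with the exploitation of detected negative curvature is an idea we take from Carmon, Duchi, Hinder and Sidford [3]. The new ingredient is an analysis of the BFGS update that remains valid when the Hessian of the proximal function is indefinite. We make no claim about the unmodified algorithm of [5] on nonconvex functions, and we have not tried to optimize constants or logarithms.

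**Algorithm (PCP)**

1° Choose $x_1$, a symmetric positive definite $B_1$ and $\sigma>0$. Set $k=1$, $c=x_1$ and $\gamma=\|g_1\|$.

2° If $g_k=0$, stop. Otherwise put

$$\mu=\sqrt{\sigma\gamma},\qquad \rho=\frac{\mu}{4\sigma},\qquad F(x)=f(x)+\frac\mu2\|x-c\|^2,\qquad h_k=\nabla F(x_k),\qquad p_k=-B_k^{-1}h_k.$$

From now on $s_k=\lambda_kp_k$, and the quantities in (1.3) and (1.5) are formed with $F$ and $\nabla F$ in place of $f$ and $g$.

3° Find $\lambda_k>0$, taking $\lambda_k=1$ if possible, such that either

(a) (1.4) holds and $t_k\ge\mu\|s_k\|^2/2$, or

(b) $\delta_k\ge0$ and $t_k<\mu\|s_k\|^2/2$.

4° (Regular step.) In case (a), set $x_{k+1}=x_k+s_k$, evaluate $g_{k+1}$, and compute $B_{k+1}$ from (1.2) and (1.5).

5° (Curvature step.) In case (b), let $u=\pm s_k/\|s_k\|$ with $g_k^Tu\le0$. Let $r$ be the first of $\rho,\rho/2,\rho/4,\ldots$ for which $r\le\|s_k\|$ or

$$f(x_k+ru)\le f(x_k)-\mu r^2/8. \tag{1.6}$$

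Let $x_{k+1}$ be a point of least $f$ among $x_k$, $x_k+s_k$ and $x_k+ru$. Evaluate $g_{k+1}$ and set $B_{k+1}=B_k$.

6° (Recentering.) Set $c=x_{k+1}$ if step 5° was used, if $f(x_{k+1})\le f(c)-\mu\rho^2/2$, or if $\|g_{k+1}\|\le\gamma/2$. In the last case also set $\gamma=\|g_{k+1}\|$.

7° Replace $k$ by $k+1$ and return to 2°.

Every Armijo-Goldstein steplength for $F$ is admissible in step 3°. The matrix is never reset.

## 2. Main Results

The following hypothesis is in force throughout. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Assumption A**

(i) $f$ is twice continuously differentiable on $R^n$, and $\Delta=f(x_1)-\inf f<\infty$.

(ii) $\|G(x)\|\le M$ for all $x$.

(iii) There are constants $0<L\le\Lambda$ such that, for all $x,x'$,

$$\|G(x)-G(x')\|\le L\|x-x'\|,\qquad \|G(x)-G(x')\|_{\rm tr}\le\Lambda\|x-x'\|.$$

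The first inequality in (iii) implies the second with $\Lambda=nL$.

We put $\alpha=\min\{\alpha_1,1-\alpha_2\}$, and $C$ denotes constants depending only on $\alpha_1$ and $\alpha_2$. The values of $c,\gamma,\mu,F$ in iteration $k$ are $c_k,\gamma_k,\mu_k,F_k$. When one iteration is discussed we drop the index $k$ and write $+$ for $k+1$.

Taylor's formula gives

$$t=2\int_0^1(1-\theta)s^T[G(x+\theta s)+\mu I]s\,d\theta,\qquad \phi\|s\|^2=\int_0^1(1-2\theta)s^TG(x+\theta s)s\,d\theta. \tag{2.1}$$

Hence

$$|\phi|\le\min\{M/2,\ L\|s\|/6\}. \tag{2.2}$$

Let $q=h^TB^{-1}h$, so that $d=\lambda q$ and $s^TBs=\lambda d$. A regular step satisfies

$$\delta\ge\alpha d,\qquad 2\alpha d\le t\le2d,\qquad \mu\|s\|^2\le2t\le4d. \tag{2.3}$$

Its update can be split as

$$\bar B=B-\frac{hh^T}{q},\qquad B_+=\bar B+\frac{zz^T}{t},\qquad\text{where }\bar B\succeq0,\quad \bar Bs=0. \tag{2.4}$$

We shall also use the standard identities

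$$\frac{\det B}{\det B_+}=\frac{\lambda d}{t},\qquad B_+^{-1}=\Big(I-\frac{sz^T}{t}\Big)B^{-1}\Big(I-\frac{zs^T}{t}\Big)+\frac{ss^T}{t}. \tag{2.5}$$

We begin with the descent properties of the algorithm.

**Lemma 2.1.** (i) *In every iteration,*

$$F(x_k)\le f(c)<f(x_k)+\mu\rho^2/2,\quad \|g_k\|>\gamma/2,\quad \|x_k-c\|<\rho,\quad \|h_k\|>\gamma/4=\mu\rho. \tag{2.6}$$

*The algorithm is well defined, and the sequences $f(c_k)$ and $\Phi_k=F_k(x_k)$ are nonincreasing.*

(ii) *A recentering that leaves $\gamma$ unchanged decreases $f(c)$ by at least $\mu^3/(128\max\{\sigma,L\}^2)$.*

(iii) $\sum_k\mu_k\|x_{k+1}-x_k\|^2\le8\Delta/\alpha$.

*Proof.* A regular step decreases $F$, and $F(c)=f(c)$. So the first two assertions in (2.6) follow from step 6°, and they imply the other two. In particular $h_k\ne0$. Since $F$ is bounded below, a steplength satisfying (1.4) exists. A regular step gives $\Phi_{k+1}\le\Phi_k-\delta_k$, and a curvature step gives $\Phi_{k+1}=f(x_{k+1})\le f(x_k)\le\Phi_k$. This proves (i).

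Consider a curvature step, and let $R=\max\{\|s\|,r\}$. Both $x_k$ and $x_k+s$ satisfy $F\le f(c)$, and one of them is at distance at least $\|s\|/2$ from $c$. At that point $f\le f(c)-\mu\|s\|^2/8$. If $r>\|s\|$, then (1.6) holds. In either case

$$f(c)-f(x_{k+1})\ge\mu R^2/8\ge\mu\|x_{k+1}-x_k\|^2/8. \tag{2.7}$$

We claim that $R\ge\min\{\rho,\mu/(4L)\}$. Otherwise $\|s\|<\mu/(4L)$, and (1.6) has failed at $r'=2r<\mu/(2L)$. But (2.1) and (b) give

$$u^TG(x_k)u<-\mu/2+L\|s\|/3\le-5\mu/12,$$

and therefore

$$f(x_k+r'u)-f(x_k)\le-\tfrac5{24}\mu r'^2+\tfrac16Lr'^3\le-\mu r'^2/8,$$

a contradiction. Thus (ii) holds for curvature steps. For the other recenterings in (ii) the decrease is at least $\mu\rho^2/2=\mu^3/(32\sigma^2)$.

In (iii), the regular steps contribute at most $4\Delta/\alpha$ by (2.3), and the curvature steps at most $8\Delta$ by (2.7). ∎

Lemma 2.1 bounds the number of recenterings. The main task is to bound the number of iterations between them, although $F$ need not be convex. For parameters $\beta,\tau>0$ and a real symmetric matrix $A$, define

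$$N(A,B)=\beta I+\tau B-iA,\qquad \Psi(A,B)=\frac1\tau\log|\det N(A,B)|-\log\det B, \tag{2.8}$$

where $i^2=-1$. The function $\Psi$ plays the part of ${\rm tr}(A^{-1}B)-\log\det B$ in [2], but $A$ may be singular or indefinite. Complex numbers occur only in the analysis, and the superscript $T$ never involves conjugation.

**Lemma 2.2.** *Let $N=R-iA$, where $R$ and $A$ are real symmetric and $R\succeq\beta I$ with $\beta>0$. Then*

(i) *$\|N^{-1}\|\le1/\beta$, and ${\rm Re}\,(h^TN^{-1}h)\ge\beta\|N^{-1}h\|^2$ for every real vector $h$;*

(ii) *$|\det N|\ge\det R$;*

(iii) *replacing $A$ by a real symmetric $A'$ changes $\log|\det N|$ by at most $\|A-A'\|_{\rm tr}/\beta$.*

*Proof.* For complex $v$ we have ${\rm Re}\,(v^*Nv)=v^*Rv\ge\beta\|v\|^2$. This bounds $N^{-1}$, and the choice $v=N^{-1}h$ gives the rest of (i). Part (ii), a case of the Ostrowski-Taussky inequality, follows from

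$$\det N=\det R\,\det(I-iR^{-1/2}AR^{-1/2}).$$

Along the segment from $A$ to $A'$, the derivative of $\log|\det N|$ has modulus at most $|{\rm tr}(N^{-1}(A'-A))|$. Together with (i), this gives (iii). ∎

In the next two lemmas we consider one regular step and a real symmetric matrix $A$ such that

$$\|y-As\|+|\phi|\,\|s\|\le\nu\|s\|. \tag{2.9}$$

Let $N,\bar N,N_+$ be the matrices (2.8) formed with $B,\bar B,B_+$, and put

$$\zeta=h^T\bar N^{-1}h,\qquad D=1+\tau\zeta/q.$$

Since $N=\bar N+\tau hh^T/q$ and ${\rm Re}\,\zeta\ge0$, we have

$$\det N=D\det\bar N,\qquad h^TN^{-1}h=\frac\zeta D,\qquad {\rm Im}\,\frac\zeta D=\frac{{\rm Im}\,\zeta}{|D|^2},\qquad |D|^2\ge1+\frac{\tau^2|\zeta|^2}{q^2}. \tag{2.10}$$

The key point is that $\bar Bs=0$ implies $i\bar Ns=As+i\beta s$. Therefore

$$z=i\bar Ns+e,\qquad y=i\bar Ns+e',\qquad \|e\|,\ \|e'\|\le\sqrt{\nu^2+\beta^2}\,\|s\|. \tag{2.11}$$

**Lemma 2.3.** *If (2.9) holds, then*

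$$\Big|\frac{\det N_+}{\det N}\Big|\le\frac1{|D|}\Big(1+\tau+4\tau\frac{\nu^2+\beta^2}{\beta\mu}\Big), \tag{2.12}$$

*and consequently*

$$\Psi(A,B_+)-\Psi(A,B)\le1+4\frac{\nu^2+\beta^2}{\beta\mu}-\frac1\tau\log|D|+\log\frac{\lambda d}{t}. \tag{2.13}$$

*Proof.* By (2.11),

$$z^T\bar N^{-1}z=it+is^Te+e^T\bar N^{-1}e.$$

Each of the last two terms has modulus at most $(\nu^2+\beta^2)\|s\|^2/\beta$, and $\|s\|^2\le2t/\mu$. Now (2.12) follows from (2.10) and

$$\det N_+=(1+\tau z^T\bar N^{-1}z/t)\det\bar N.$$

Taking logarithms and using (2.5), we obtain (2.13). ∎

**Lemma 2.4.** *Suppose that (2.9) holds with $\nu=\beta$, that $\eta=\beta/\mu\le\alpha/400$, and that $\tau\le\alpha^2/16$. Then $h_+=h+y$ satisfies*

$$\big|h_+^TN_+^{-1}h_+-\zeta+2i\delta\big|\le\delta+\omega|\zeta|,\qquad\text{where }\omega=33\eta/\alpha. \tag{2.14}$$

*Proof.* Put $v=\bar N^{-1}h$ and $\chi=\beta\|s\|^2$. By (2.3), $\chi\le4\eta d$, so $7\chi\le\alpha d/4$. By (2.9), $|s^Ty-t|\le\chi$. For $a,b\in\{e,e'\}$, Lemma 2.2(i) and (2.11) give

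$$|a^Ts|\le2\chi,\qquad |a^T\bar N^{-1}b|\le4\chi,\qquad |a^Tv|\le2\sqrt{\chi|\zeta|}.$$

Since $\bar N^{-1}h_+=v+is+\bar N^{-1}e'$, we find

$$h_+^T\bar N^{-1}h_+=\zeta-2id+is^Ty+2e'^Tv+is^Te'+e'^T\bar N^{-1}e',$$

$$z^T\bar N^{-1}h_+=i(s^Ty-d)+e^Tv+is^Te+e^T\bar N^{-1}e'.$$

Recall that $2d-t=2\delta$ and $|t-d|\le d$. It follows that

$$|h_+^T\bar N^{-1}h_+-\zeta+2i\delta|\le7\chi+4\sqrt{\chi|\zeta|}\le\tfrac34\alpha d+32\eta|\zeta|/\alpha,$$

$$|z^T\bar N^{-1}h_+|\le d+7\chi+2\sqrt{\chi|\zeta|}\le2d+2\sqrt{\chi|\zeta|}.$$

By the Sherman-Morrison formula and ${\rm Re}\,(z^T\bar N^{-1}z)\ge0$,

$$|h_+^T(N_+^{-1}-\bar N^{-1})h_+|=\frac{\tau|z^T\bar N^{-1}h_+|^2}{|t+\tau z^T\bar N^{-1}z|}\le\frac{\tau(8d^2+8\chi|\zeta|)}{2\alpha d}\le\tfrac14\alpha d+\eta|\zeta|.$$

Adding the first and last estimates and using $\alpha d\le\delta$, we get (2.14). ∎

The following lemma is the heart of the proof. On a nearly quadratic function of any signature, $\Psi$ falls at a fixed rate unless some $q_j$ is exponentially small compared with the total decrease of $F$.

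**Lemma 2.5.** *Let $\tau=10^{-8}\alpha^4$. Consider $J$ consecutive regular steps for the same function $F$, numbered $1,\ldots,J$. Suppose that they satisfy (2.9) with one matrix $A$ and with $\nu=\beta\le\alpha\mu/(400J)$. Suppose also that*

$$\log\Big(1+\frac{\sum_j\delta_j}{\min_jq_j}\Big)\le\tau J. \tag{2.15}$$

*Then $\Psi(A,B_{J+1})\le\Psi(A,B_1)-2J$.*

*Proof.* Define

$$\pi_j=\prod_{k\le j}|D_k|^{-2},\qquad X_j=\pi_j\,{\rm Im}\,\zeta_j,\qquad Y_j=\pi_j|\zeta_j|,\qquad S_{a,b}=\sum_{a\le j<b}\pi_j\delta_j.$$

Let $E=\sum_j\log|D_j|$, so that $e^{-2E}\le\pi_j\le1$. By (2.10) and (2.14), for $j<J$,

$$X_{j+1}\le X_j-\pi_j\delta_j+\omega Y_j,\qquad Y_{j+1}\le(1+\omega)Y_j+3\pi_j\delta_j,$$

where $\omega J\le1/12$.

Let $1\le a\le b\le J$. The second recursion gives $Y_j\le2(Y_a+3S_{a,b})$ for $a\le j\le b$. Summing the first recursion and using $|X_j|\le Y_j$, we get

$$S_{a,b}\le Y_a+Y_b+\tfrac16(Y_a+3S_{a,b}).$$

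Hence

$$S_{a,b}\le5\max\{Y_a,Y_b\}. \tag{2.16}$$

Choose an index $m$ that minimizes $Y_j$. Put

$$q_*=\min_j\pi_jq_j,\qquad \kappa_j=\max\{1,|\zeta_j|/q_j\}.$$

By (2.16), $S_{m,j}\le5Y_j$ for $j\ge m$, and $S_{j+1,m}\le S_{j,m}\le5Y_j$ for $j<m$. Moreover $q_*+5Y_j\le6\pi_jq_j\kappa_j$ and $\delta_j\ge\alpha\lambda_jq_j$. Therefore each of the quotients

$$\frac{q_*+S_{m,j+1}}{q_*+S_{m,j}}\quad(m\le j\le J),\qquad\qquad \frac{q_*+S_{j,m}}{q_*+S_{j+1,m}}\quad(1\le j<m)$$

is at least $1+\alpha\lambda_j/(6\kappa_j)$. Both products telescope, and (2.15) yields

$$\sum_{j=1}^J\log\Big(1+\frac{\alpha\lambda_j}{6\kappa_j}\Big)\le2\log\Big(1+\frac{S_{1,J+1}}{q_*}\Big)\le2\tau J+4E. \tag{2.17}$$

Let $\theta=5\tau$. Bernoulli's inequality gives $\log(1+w)\ge\theta\log(w/\theta)$ for all $w>0$. In particular,

$$\log|D_j|\ge\theta\log(\tau\kappa_j/\sqrt\theta).$$

Indeed, this follows from (2.10) if $\kappa_j>1$, and the right side is negative if $\kappa_j=1$. Consequently

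$$\log\Big(1+\frac{\alpha\lambda_j}{6\kappa_j}\Big)+\log|D_j|\ge\theta\log\frac{\alpha\lambda_j}{30\sqrt{5\tau}}\ge\theta\Big(\log\frac{\lambda_jd_j}{t_j}+5\Big).$$

Here we used $t_j\ge2\alpha d_j$ and $\alpha^2/(15\sqrt{5\tau})>e^5$. Summing over $j$ and applying (2.17), we obtain

$$\sum_{j=1}^J\log\frac{\lambda_jd_j}{t_j}-\frac E\tau\le-4J.$$

Finally, the first two terms on the right of (2.13) add up to $1+8\beta/\mu\le2$. Summation of (2.13) completes the proof. ∎

We can now prove the complexity bound.

**Theorem 2.1.** *Let Assumption A hold, and let $\sigma>0$ and the symmetric positive definite matrix $B_1$ be arbitrary. Suppose that Algorithm (PCP), with any admissible steplengths, produces $\|g_k\|>\varepsilon>0$ for $k=1,\ldots,K$. Then*

$$K\le C\ell^5\Big[n+\Big(\sigma^{1/2}+\frac{\Lambda^2}{\sigma^{3/2}}\Big)\frac{\Delta}{\varepsilon^{3/2}}\Big], \tag{2.18}$$

*where*

$$\ell=\log\Big(\frac{3K\bar M}{\sqrt{\sigma\varepsilon}}+\bar M\|B_1^{-1}\|\Big),\qquad \bar M=M+\mu_1+\|B_1\|.$$

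*In particular, either the algorithm stops or $\liminf\|g_k\|=0$. If $\sigma$ is of order $\Lambda$, then $K=\tilde O(n+\sqrt\Lambda\,\Delta\,\varepsilon^{-3/2})$.*

*Proof.* Put $\mu_0=\sqrt{\sigma\varepsilon}$ and $W=(\sigma^2+\Lambda^2)\Delta/\mu_0^3$. We must show that $K\le C\ell^5(n+W)$.

For $k\le K$ we have $\mu_0\le\mu_k\le\mu_1$. Thus $\gamma$ changes at most $C\ell$ times in the first $K-1$ iterations. By Lemma 2.1(ii), these iterations contain at most $C(\ell+W)$ recenterings.

By (2.2) and (2.3), a regular step has $\|z\|\le2\bar M\|s\|$ and $\|z\|^2/t\le8\bar M^2/\mu_0$. Hence

$$\|B_k\|\le\Theta:=8K\bar M^2/\mu_0,\qquad k\le K.$$

Choose

$$\tau=10^{-8}\alpha^4,\qquad J=\lceil\tau^{-1}\log(1+\Theta/\mu_0)\rceil,\qquad \beta=\frac{\alpha\mu_0}{400J}.$$

Then $1/\tau\le J\le C\ell$. Set

$$A_k=G(x_k)+\mu_kI,\qquad \Psi_k=\Psi(A_k,B_k),\qquad \xi_k=\Lambda\|x_{k+1}-x_k\|/\beta.$$

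Lemma 2.1(iii) gives

$$\sum_{k<K}\xi_k^2\le C\ell^2W. \tag{2.19}$$

Whenever $\|A\|\le\bar M$, we have

$$\beta^n\le|\det N(A,B_k)|\le(3\Theta)^n. \tag{2.20}$$

Together with $\det B_k/\det B_1\le(\Theta\|B_1^{-1}\|)^n$, this shows that

$$\Psi_1-\Psi_k\le Cn\ell,\qquad k\le K. \tag{2.21}$$

We first estimate the change of $\Psi_k$ in an arbitrary iteration. A regular step satisfies (2.9) with $A=A_k$ and $\nu=L\|s_k\|\le\beta\xi_k$. It also satisfies $\lambda d/t=s^TBs/t\le2\Theta/\mu_0$. By (2.13), the update raises $\Psi$ by at most $C(\ell+\xi_k^2)$. A curvature step makes no update.

Replacing $G(x_k)$ by $G(x_{k+1})$ raises $\Psi$ by at most $\xi_k/\tau$, by Lemma 2.2(iii). A change of $\mu$ raises it by at most $Cn\ell$, by (2.20). Therefore

$$\Psi_{k+1}-\Psi_k\le C(\ell+\xi_k^2), \tag{2.22}$$

with an additional term $Cn\ell$ if $\gamma$ changes.

Now divide the iterations $1,\ldots,K-1$ into consecutive blocks of length $J$, discarding an incomplete last block. Call a block *quiet* if it contains no recentering and the sum of its $\xi_k$ is at most $1/2$. If this sum exceeds $1/2$, the sum of the $\xi_k^2$ over the block exceeds $1/(4J)$. By (2.19), at most $C(\ell+\ell^3W)$ blocks are not quiet. By (2.19) and (2.22), the total increase of $\Psi_k$ over these blocks is at most

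$$C(n\ell^2+\ell^3+\ell^5W). \tag{2.23}$$

Consider a quiet block that begins at the index $a$. All its steps are regular and belong to the same $F$. Their total length is at most $\beta/(2\Lambda)\le\beta/(2L)$, so (2.9) holds with $A=A_a$ and $\nu=\beta$. By (2.6),

$$\sum_j\delta_j\le f(c)-f(x_{a+J})<\mu\rho^2/2,\qquad q_j\ge\|h_j\|^2/\Theta\ge\mu^2\rho^2/\Theta.$$

Thus (2.15) holds by the choice of $J$. Lemmas 2.5 and 2.2(iii) give

$$\Psi_{a+J}-\Psi_a\le-2J+\frac1{2\tau}\le-J.$$

Comparing this with (2.21) and (2.23), we see that the quiet blocks contain at most $C\ell^5(n+W)$ iterations. The remaining iterations number at most $CJ(\ell+\ell^3W)$. This proves (2.18). The last two assertions follow because $\ell$ grows only logarithmically with $K$. ∎

**Remark.** The line searches can be carried out with logarithmically many function values. By the proof of Lemma 2.1, step 5° ends at the latest when $r\le\mu/(4L)$, that is, after $O(\log(2+L/\sigma))$ trials.

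In step 3°, an inadmissible $\lambda$ is of one of two kinds.

* It is *long* if $t>2(1-\alpha_1)d$. Then $\lambda>1/(\bar M\|B_k^{-1}\|)$.
* It is *short* if $\mu\|s\|^2/2\le t<2(1-\alpha_2)d$. Then $\lambda<2\Theta/\mu_0$.

By (2.5), $\log(\bar M\|B_k^{-1}\|)\le CK\ell$. Hence the trials $\lambda=1$ and $\lambda=2^{\pm2^j}$ produce, within $O(\ell)$ evaluations, an admissible value or a short $\lambda'$ below a long $\lambda''$. For any such pair,

$$(\alpha_2-\alpha_1)\mu\|\lambda'p\|^2\le t(\lambda'')-t(\lambda')\le\bar M(\lambda''^2-\lambda'^2)\|p\|^2.$$

So bisection of $\log\lambda$ finds an admissible value after $O(\ell)$ further trials.

We next turn to a bound that involves neither $n$ nor $\Lambda$. As in the restarted accelerated gradient method of Li and Lin [13], the output may be a combination of the iterates. Its coefficients come from a backward sweep like the first loop of Nocedal's recursion [16].

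**Algorithm (RCP)**

1° Given $0<\varepsilon\le M^2/L$, fix $\sigma=L/2$ and $\gamma=\varepsilon/2$. Thus $\mu=\sqrt{L\varepsilon}/2=2L\rho$ and $\mu\rho=\varepsilon/8$. Put $J=\lceil320\alpha^{-2}\sqrt{M/\mu}\rceil$.

2° Run Algorithm (PCP) with these fixed values, setting the matrix equal to $MI$ at the start and after every recentering. If $\|g_k\|\le\varepsilon$, return $x_k$.

3° If $J$ consecutive iterations pass without a recentering, number them $1,\ldots,J$. Put $Q=\sum_j1/q_j$, $a_j=1/(Qq_j)$ and $w_{J+1}=0$. For $j=J,\ldots,1$ compute

$$b_j=s_j^Tw_{j+1}/t_j,\qquad w_j=w_{j+1}-b_jz_j+a_jh_j.$$

Return $\bar x=\sum_j(a_jx_j-b_js_j)$.

**Theorem 2.2.** *Let Assumption A hold and let $0<\varepsilon\le M^2/L$. With any admissible steplengths, Algorithm (RCP) returns a point $x$ with $\|g(x)\|\le\varepsilon$ after at most*

$$C\big(M^{1/2}L^{1/4}\Delta\,\varepsilon^{-7/4}+M^{1/2}(L\varepsilon)^{-1/4}\big)$$

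*iterations.*

*Proof.* Lemma 2.1 remains valid. By part (ii), there are at most $1024\sqrt L\Delta\varepsilon^{-3/2}$ recenterings. At most $J$ iterations are made with each center, which gives the stated count. It remains to prove that $\|g(\bar x)\|\le\varepsilon$.

In step 3° we have $B_1=MI$, and $\|x_j-c\|<\rho$ for $j\le J+1$. Therefore (2.9) holds with $A=G(c)+\mu I$ and $\nu=2L\rho=\mu$. Apply (2.12) with $\tau=1$ and $\beta=\mu$, and write $N_j=N(A,B_j)$. This gives

$$|\det N_{J+1}|\le10^J|\det N_1|. \tag{2.24}$$

Let $U$ be the range of $B_{J+1}-MI$. Its dimension $m$ is at most $2J$. With respect to $U\oplus U^\perp$ we have $B_{J+1}={\rm diag}(B_U,MI)$, so $N_1$ and $N_{J+1}$ differ only in their first diagonal block. Their Schur complements on $U$ are $MI+Z$ and $B_U+Z$, where

$$Z=\mu I-iA_{11}+A_{12}\big((\mu+M)I-iA_{22}\big)^{-1}A_{21}.$$

Since $\mu\le M$ and $\|A\|\le2M$, Lemma 2.2(i) shows that $\|Z\|\le7M$ and that the real part of the symmetric matrix $Z$ is positive definite. By Lemma 2.2(ii),

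$$\Big|\frac{\det N_{J+1}}{\det N_1}\Big|=\Big|\frac{\det(B_U+Z)}{\det(MI+Z)}\Big|\ge\frac{\det B_U}{(8M)^m}\ge64^{-J}\,\frac{\det B_{J+1}}{\det B_1}.$$

Together with (2.24), (2.5) and (2.3), this yields $\prod_j\lambda_j\ge(\alpha/320)^J$. Also $\sum_jd_j\le\mu\rho^2/(2\alpha)$ by (2.3) and (2.6). Two applications of the arithmetic-geometric mean inequality give

$$Q=\sum_j\frac{\lambda_j}{d_j}\ge\frac{\alpha^2J^2}{160\mu\rho^2}. \tag{2.25}$$

The vector $w_{j+1}-b_jz_j$ is orthogonal to $s_j$, and hence to $B_j^{-1}h_j$. Therefore (2.5) implies

$$w_j^TB_j^{-1}w_j+b_j^2t_j=w_{j+1}^TB_{j+1}^{-1}w_{j+1}+a_j^2q_j.$$

Summation gives $\|w_1\|^2/M+\sum_jb_j^2t_j=1/Q$. By (2.25), (2.3) and the choice of $J$,

$$\|w_1\|\le\sqrt{M/Q}\le\mu\rho,\qquad \sum_j|b_j|\,\|s_j\|\le\sqrt{\frac{2J}{\mu Q}}\le\rho.$$

Since the $a_j$ are positive and sum to one, $\|\bar x-c\|\le2\rho$.

The affine map $l(x)=g(c)+A(x-c)$ satisfies $\|\nabla F(x)-l(x)\|\le L\|x-c\|^2/2$. Comparing

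$$l(\bar x)=\sum_j\big(a_jl(x_j)-b_jAs_j\big)\qquad\text{with}\qquad w_1=\sum_j(a_jh_j-b_jz_j),$$

we find $\|l(\bar x)-w_1\|\le L\rho^2/2+\mu\rho$. Finally,

$$\|g(\bar x)\|\le\|l(\bar x)\|+2L\rho^2+2\mu\rho\le4\mu\rho+\tfrac52L\rho^2<8\mu\rho=\varepsilon.\qquad∎$$

We return to Algorithm (PCP) and show that the proximal term does not destroy superlinear convergence. As in [7], we rely on two results of Byrd and Nocedal.

**Lemma 2.6.** *Let $B_k$ be generated by (1.2) from a symmetric positive definite matrix, with $s_k^Tz_k>0$ for all $k$.*

(i) *Suppose that $s_k^Tz_k/\|s_k\|^2$ is bounded away from zero and that $\|z_k\|^2/s_k^Tz_k$ is bounded. Then there is $\vartheta>0$ such that, for every $k>1$, the cosine of the angle between $s_j$ and $B_js_j$ is at least $\vartheta$ for at least $\lfloor k/2\rfloor$ indices $j\le k$.*

(ii) *Suppose that $\sum_k\|z_k-G_*s_k\|/\|s_k\|<\infty$ for some symmetric positive definite $G_*$. Then $B_k$ and $B_k^{-1}$ are bounded, and $\|(B_k-G_*)s_k\|/\|s_k\|\to0$.*

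*Proof.* These are Theorems 2.1 and 3.2 of [2]. ∎

**Theorem 2.3.** *Let Assumption A hold. Suppose that Algorithm (PCP) generates an infinite sequence converging to a point $x_*$ at which $G_*=G(x_*)$ is positive definite. Then $g(x_*)=0$, all steps with sufficiently large $k$ are regular with $\lambda_k=1$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

*Proof.* Theorem 2.1 and (2.6) give $g(x_*)=0$ and $\gamma_k\to0$. So $\gamma$ changes infinitely often, $\mu_k\to0$ and $c_k\to x_*$. Choose a ball about $x_*$ on which $G\succeq mI$ with $m>0$, and let $f_*=f(x_*)$. In what follows $k$ is large.

The iterate $x'$ at which $\gamma$ last changed lies in the ball and satisfies $\|g(x')\|=\gamma_k$. Hence

$$f_*\le f(x_k)\le\Phi_k\le f(c_k)\le f(x')\le f_*+\gamma_k^2/(2m). \tag{2.26}$$

For a curvature step, (2.7) would give $\|s_k\|^2\le4\gamma_k^2/(m\mu_k)\to0$. The trial segment would then lie in the ball, and (2.1) would give $t_k\ge\mu_k\|s_k\|^2$, contrary to (b). Thus all late steps are regular, with $t_k\ge m\|s_k\|^2$ and $\|z_k\|\le2\bar M\|s_k\|$.

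Apply Lemma 2.6(i) from a late index on. At the indices it provides, $d_k\ge\vartheta\|h_k\|\|s_k\|$. Since $2\alpha d_k\le t_k\le\bar M\|s_k\|^2$, it follows from (2.3), (2.6) and (2.26) that

$$\Phi_k-\Phi_{k+1}\ge\alpha d_k\ge\frac{2\alpha^2\vartheta^2}{\bar M}\|h_k\|^2\ge\frac{\alpha^2\vartheta^2m}{4\bar M}(\Phi_k-f_*).$$

As $\Phi_k$ is nonincreasing, $\Phi_k-f_*$ tends to zero R-linearly. The same is then true of $\|x_k-x_*\|$, of $\gamma_k<2\|g_k\|$ and of $\mu_k$. By (2.2),

$$\|z_k-G_*s_k\|/\|s_k\|\le\mu_k+2L\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\},$$

and the right side is summable. Lemma 2.6(ii) now gives $p_k=O(\|h_k\|)$ and $(B_k-G_*)p_k=o(\|p_k\|)$.

For the trial $\lambda=1$, both $d$ and $t$ therefore equal $p_k^TG_*p_k+o(\|p_k\|^2)$. Hence $\delta/d=1-t/(2d)\to1/2$, and the unit step is eventually accepted under (a).

By (2.26), both $x_k$ and $c_k$ lie within $\gamma_k/m$ of $x_*$. Consequently

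$$\|h_k-g_k\|\le2\mu_k\gamma_k/m=o(\|g_k\|).$$

It follows that

$$G_*(x_{k+1}-x_*)=[G_*(x_k-x_*)-g_k]+[g_k-h_k]+(G_*-B_k)p_k=o(\|x_k-x_*\|),$$

which proves the theorem. ∎
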